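# When Does Value Improvement Converge? A Dichotomy and a Sharp Expectile Threshold for Tabular Actor Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

In value-improved actor critic, one operator updates the actor, and a second produces a greedier policy for the critic to evaluate. In finite-horizon MDPs the second operator can be chosen freely. We ask which pairs of operators converge on all finite discounted MDPs, with exact, synchronous, tabular updates. For a class of regular actors that includes the softmax and natural policy gradients, we give necessary and sufficient conditions. With two or more backups per iteration, a pair converges exactly when each evaluated policy improves on the previous one. With one backup and a trust-region critic, such as the expectile or Best-of-N, it converges on average exactly when it has this property or has no regret. In the remaining cases it cycles through suboptimal policies on some MDP. For the softmax policy gradient with $m$ actions and any fixed step size, the $\tau$-expectile critic converges on all MDPs if and only if $\tau\le (m-1)/(2m-3)$ or $\tau=1$. Between these values, with one backup, the cycle can be made attracting. The algorithm then fails on an open set of MDPs with unnormalized rewards, even from a zero critic and a uniform policy.

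## 1 Introduction

Gradient-based actors improve their policies slowly, and a critic that evaluates such an actor inherits its pace. Oren et al. (2025) proposed *value improvement*: the actor keeps its slow update, while the critic evaluates a greedier policy produced by a second operator. They proved that in finite-horizon MDPs any second operator that does not lower the current evaluation preserves convergence. In their experiments with an expectile critic, performance first rose and then fell as the expectile parameter $\tau$ increased. They read this as a tradeoff between greedification and stability.

Their proof is an induction from the terminal states. In a discounted MDP a state's value feeds back into its own action values, and the induction is unavailable. This raises two questions. Which pairs of operators still converge? Can too much greedification destabilize learning when there is no noise or approximation error?

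We answer both for exact, synchronous, tabular updates. Two arguments are widely used to prove that policy optimization converges: monotone improvement and bounds on regret. Our first result is that one of them *must* apply. For a regular actor and a trust-region critic, a pair with neither property cycles on some finite MDP. When the critic takes several backups, monotonicity alone decides convergence, for any critic operator that does not lower the evaluation (Theorem 1).

Our second result evaluates this criterion for practical operators (Theorem 2). With $m$ actions and any fixed step size, the softmax policy gradient converges with the ordinary critic ($\tau=1/2$) and with the greedy critic ($\tau=1$). It can cycle precisely when
$$\frac{m-1}{2m-3}<\tau<1 .$$
With a Best-of-N critic it can cycle whenever $N\ge2$ and $m\ge3$. The natural policy gradient converges with all of these critics.

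Our third result is that, with one backup per iteration, these failures are robust (Theorem 3). The cycles can be made attracting, so nonconvergence survives small changes of the initialization, rewards and transitions.

## 2 Background

We consider MDPs with finitely many states, $m\ge2$ actions at each state, rewards $r$, transitions $P$ and discount $\gamma\in(0,1)$. Let $\Delta$ be the simplex over actions and $\Delta^\circ$ its interior. We write $e_a$ for a unit vector and $\mathbf 1$ for the all-ones vector. The optimal values are $V^*$ and $Q^*$. The Bellman operator of a policy $\mu$ is
$$(\mathcal T^\mu q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\langle\mu(s'),q(s',\cdot)\rangle .$$

**Value-Improved Generalized Policy Iteration.** An operator $\mathcal I(\pi,u)$ maps a policy $\pi\in\Delta^\circ$ and action values $u\in\mathbb R^m$ to a policy. It is applied separately at each state, and its output does not change when a constant is added to $u$. Fix an actor operator $\mathcal I_1$ with values in $\Delta^\circ$, a critic operator $\mathcal I_2$ and an integer $k\ge1$. Algorithm 2 of Oren et al. (2025) iterates
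$$\mu_n=\mathcal I_2(\pi_n,q_n),\qquad q_{n+1}=(\mathcal T^{\mu_n})^kq_n,\qquad \pi_{n+1}=\mathcal I_1(\pi_n,q_{n+1}).\tag{1}$$
We write $E(\pi,u)=\langle\mathcal I_2(\pi,u),u\rangle$. Throughout, $\mathcal I_2$ is *non-detrimental*: $E(\pi,u)\ge\langle\pi,u\rangle$.

**Definition 1 (Convergence and cycling).** Fix $m$ and $k$, and let $\mathrm{err}_n=\|q_n-Q^*\|_\infty+\|V^{\pi_n}-V^*\|_\infty$.

- The pair $(\mathcal I_1,\mathcal I_2)$ *converges* if $\mathrm{err}_n\to0$ for every MDP, every $q_0$ and every full-support $\pi_0$.
- It *converges on average* if $\frac1T\sum_{n\le T}\mathrm{err}_n\to0$ in all these cases.
- It *cycles* if, on some MDP with rewards in $[0,1]$, (1) has a periodic orbit on which every $\pi_n$ is suboptimal.

A pair that cycles does not converge in either sense.

**Actor operators.** The softmax and natural policy gradients with step size $\eta>0$ are
$$\mathcal I_{pg}(\pi,u)(a)\propto\pi(a)\,e^{\eta\pi(a)(u(a)-\langle\pi,u\rangle)},\qquad \mathcal I_{npg}(\pi,u)(a)\propto\pi(a)\,e^{\eta u(a)}.$$
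The first is a gradient step on $\langle\pi,u\rangle$ in the logits, with all states weighted equally.

**Critic operators.** Best-of-N, $\mathcal I_N$, returns the law of the best of $N$ independent draws from $\pi$. For $\tau\in[1/2,1)$, the expectile operator $\mathcal I_\tau$ (Kostrikov et al., 2022) returns $\mu(a)\propto w(a)\pi(a)$. Here $E=E(\pi,u)$ is the unique solution of
$$\sum_a w(a)\pi(a)(u(a)-E)=0,\qquad w(a)=\begin{cases}\tau&u(a)>E,\\1-\tau&u(a)\le E.\end{cases}\tag{2}$$
The expectile is over actions only. For $\tau=1$ we let $\mathcal I_\tau$ be the greedy operator.

## 3 Value Improvement in Discounted MDPs

We first specify the operators that the characterization covers.

**Definition 2 (Regular actor).** $\mathcal I_1$ is *regular* if it is continuous and satisfies the following.

- **(R1) Greedification.** $\mathcal I_1(\pi,0)=\pi$, and $\langle\mathcal I_1(\pi,u),u\rangle>\langle\pi,u\rangle$ for nonconstant $u$.
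- **(R2) Limit sufficiency.** If $u_n\to u$ and $\pi_n=\mathcal I_1(\pi_{n-1},u_n)$, then $\langle\pi_n,u\rangle\to\max_a u(a)$.
- **(R3) Symmetry.** $\mathcal I_1$ commutes with relabelings of the actions.
- **(R4) Steerability.** There is a continuous $U$ with $\mathcal I_1(\pi,U(\pi,\pi'))=\pi'$ for all $\pi,\pi'\in\Delta^\circ$. For each $u$, the map $\mathcal I_1(\cdot,u)$ is onto $\Delta^\circ$.

**Intuition.** (R1) and (R2) are the conditions under which Oren et al. prove finite-horizon convergence. (R4) says that suitable action values can move the actor anywhere. Both $\mathcal I_{pg}$ and $\mathcal I_{npg}$ are regular (Appendix A.6).

**Definition 3 (Trust-region critic).** $\mathcal I_2$ is a *trust-region operator* if $\mathcal I_2(\pi,u)$ maximizes $\langle\mu,u\rangle$ over a set $M(\pi)\subseteq\Delta$ containing $\pi$, and there is a $\Lambda\ge1$ such that
$$\pi(a)^\Lambda/\Lambda\le\mu(a)\le\Lambda\pi(a)\qquad\text{for all }\pi,\ \mu\in M(\pi),\ a.$$

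**Intuition.** The critic searches a neighborhood of the actor. For Best-of-N, $M(\pi)$ consists of the laws obtainable by selecting one of $N$ draws, and $\Lambda=N$. For the expectile with $\tau<1$, it consists of all $\mu\propto w\pi$ with $w\in[1-\tau,\tau]^m$, and $\Lambda=\tau/(1-\tau)$. Indeed, the weights in (2) maximize each term of that sum. This is the known dual form of the expectile (Bellini et al., 2014).

The two properties that decide convergence concern a single state and do not refer to an MDP.

**Definition 4 (Alignment).** The pair is *aligned* if, for all $\pi,u,u'$,
$$E(\mathcal I_1(\pi,u'),u')\ge\langle\mathcal I_2(\pi,u),u'\rangle .$$

**Intuition.** The new evaluated policy must be at least as good as the old one on the new action values. For a trust-region operator the right side is largest at $u=u'$, so alignment is equivalent to
$$E(\mathcal I_1(\pi,u),u)\ge E(\pi,u)\qquad\text{for all }\pi,u.\tag{3}$$
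The actor raises the mean of $u$. Condition (3) asks that it not lower the statistic used by the critic.

**Definition 5 (No regret).** The pair has *no regret* if, for every $\pi_0\in\Delta^\circ$, every bounded sequence $(u_t)$ and every action $a$, the policies $\pi_t=\mathcal I_1(\pi_{t-1},u_t)$ satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(u_t(a)-E(\pi_t,u_t)\big)\le0 .$$

**Theorem 1 (Dichotomy).** *Let $\mathcal I_1$ be regular and $\mathcal I_2$ non-detrimental.*

1. *An aligned pair converges, for every $k\ge1$.*
2. *If $k\ge2$, a pair that is not aligned cycles.*
3. *Let $k=1$ and let $\mathcal I_2$ be a trust-region operator. A pair with no regret converges on average. A pair that is neither aligned nor no-regret cycles.*

**Proof sketch.** The convergence claims adapt standard arguments. For the converses, we view a state as a device that receives one periodic signal per action and outputs a periodic value signal. Transitions can delay, average and shrink signals. A cycle therefore sustains itself if the inputs of every state lie inside the convex hull of the outputs.

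We place the outputs on a large sphere. It then suffices to find, for each direction $F$, a periodic behavior of one state whose output exceeds all its inputs in direction $F$. For $k=1$ and long periods, every $F$ has one of three patterns:

- many similar positive entries, handled by greedification;
- many similar negative entries, handled by positive regret;
- two comparable entries of opposite sign and many negligible ones, handled by misalignment.

For $k\ge2$, the backups that the actor does not observe make regret unnecessary. The proof is in Appendices A.1–A.5.

**Neither property implies the other.** For $m\ge3$, the pair $(\mathcal I_{pg},\mathcal I_{1/2})$ is aligned but has linear regret (Appendix A.7). Conversely, $\mathcal I_{npg}$ has no regret with any critic, because
$$\eta\big(u_t(a)-\langle\pi_t,u_t\rangle\big)=\log\frac{\pi_t(a)}{\pi_{t-1}(a)}-\mathrm{KL}(\pi_t\|\pi_{t-1}).$$
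Pair it with an expectile critic, $\tau\in(1/2,1)$, that is switched off ($M(\pi)=\{\pi\}$) when $\min_a\pi(a)<1/(2m)$. A small step across this boundary violates (3).

## 4 Expectile and Best-of-N Actor Critic Algorithms

**Theorem 2 (Sharp threshold).** *Fix any $\eta>0$, $k\ge1$ and $m\ge2$. Let $\tau\in[1/2,1]$ and $N\ge1$.*

1. *$(\mathcal I_{pg},\mathcal I_\tau)$ converges if $\tau\le\frac{m-1}{2m-3}$ or $\tau=1$, and cycles otherwise.*
2. *$(\mathcal I_{pg},\mathcal I_N)$ converges if $N=1$ or $m=2$, and cycles otherwise.*
3. *$(\mathcal I_{npg},\mathcal I_\tau)$ and $(\mathcal I_{npg},\mathcal I_N)$ always converge.*

| Actions $m$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold on $\tau$ | 1 | 2/3 | 3/5 | 9/17 | 1/2 |

**Proof sketch.** The softmax gradient multiplies each advantage by the action's probability. It can therefore move mass from a rare excellent action and a rare terrible action to a common mediocre one. This raises the mean, but it lowers the expectile once $\tau$ passes the threshold. With three or more actions the softmax gradient also has linear regret, so Theorem 1 applies. The proof is in Appendix A.7.

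**Are the cycles robust?** An unstable periodic orbit might never be observed. For one backup, we can remove this objection.

**Theorem 3 (Attracting cycles).** *Let $k=1$, $m\ge3$ and $\mathcal I_1=\mathcal I_{pg}$ with any $\eta>0$. Let $\mathcal I_2=\mathcal I_\tau$ with $\frac{m-1}{2m-3}<\tau<1$, or $\mathcal I_2=\mathcal I_N$ with $N\ge2$.*

1. *On some MDP with rewards in $[0,1]$, (1) has a periodic orbit of suboptimal policies that attracts all nearby initializations geometrically fast. Policies at states whose actions are all identical are disregarded.*
2. *For some state space and discount, there is a nonempty open set of pairs $(r,P)$ on which the run from $q_0=0$ and the uniform policy satisfies $\liminf_n\|V^{\pi_n}-V^*\|_\infty>0$. These rewards are not normalized to $[0,1]$.*

**Proof sketch.** A short sequence of softmax steps has zero Jacobian, so inserting it into every period stabilizes the actors. We then add states whose actors are only barely stable. These respond very strongly to errors in the critic, and we wire them to push such errors back. The proof is in Appendix A.8.

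**Scope.** These are worst-case statements. The MDPs we construct are large, have $\gamma$ close to one, and are chosen after $\eta$, so the actor's steps need not be small. We do not treat step sizes tuned to the MDP. The value $\tau=0.75$ used by Oren et al. exceeds the threshold for every $m\ge3$. Their experiments use continuous actions and neural networks, however, and we do not claim to explain them.

## 5 Related Work

Oren et al. (2025) introduced (1) and limit sufficiency, which Oren et al. (2026) also use in finite horizon. Since $\mathcal I_{pg}$ is limit-sufficient, Theorem 2 shows that Corollary 2 of the former paper does not extend to discounted MDPs, even for expectile and Best-of-N critics.

The convergence half of Theorem 1 uses established ideas. The monotonicity argument comes from modified policy iteration (Puterman and Shin, 1978), and Liu et al. (2025) use one for mirror descent with temporal-difference evaluation. The reduction to statewise regret follows Even-Dar et al. (2009) and Geist et al. (2019). Our contributions are the converses, the threshold and the attracting cycles.

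With an exact ordinary critic, the softmax policy gradient converges (Agarwal et al., 2021), and does so for every constant step size (Liu et al., 2024). Hennes et al. (2020) observed that its regret can grow linearly. Luo and Delage (2026) prove convergence when the expectile is taken over transitions and the actions are averaged. Closest to alignment is the monotone expectile condition of Panahi et al. (2026). They use it as a sufficient condition for policy iteration with multi-step expectiles, and note that standard greedification can violate it.

Williams and Baird (1993) obtained cycles from asynchronous update orders, whereas our updates are synchronous. Theorem 1 is similar in spirit to the result of Abdelraouf et al. (2026) that passivity is necessary for higher-order replicator dynamics to be locally stable in all contractive games. Theorem 3 uses the classical ideas of high-gain feedback and time-scale separation (Khalil, 2002).

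## 6 Conclusions

In discounted MDPs, the two operators of a value-improved algorithm must be chosen together. For regular actors and trust-region critics, convergence on all MDPs requires alignment or, with one backup, no regret. For the softmax policy gradient with a fixed step size, this gives an exact tradeoff between greedification and stability, present without any estimation error. The natural policy gradient avoids it for both expectile and Best-of-N critics. We leave open how small the cycling MDPs can be, and whether the no-regret case always gives last-iterate convergence.

## A Proofs

We count time in backups. For $0\le j<k$ put $Q_{kn+j}=(\mathcal T^{\mu_n})^jq_n$, and put $V_t(s)=\langle\mu_{\lfloor t/k\rfloor}(s),Q_t(s,\cdot)\rangle$. Then $Q_{t+1}=r+\gamma PV_t$, and both sequences are bounded. We also use the standard bound
$$\|V^*-V^\pi\|_\infty\le\frac1{1-\gamma}\max_s\big(V^*(s)-\langle\pi(s),Q^*(s,\cdot)\rangle\big).\tag{4}$$

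### A.1 Aligned pairs converge

We have $V_{t+1}(s)\ge\langle\mu_{\lfloor t/k\rfloor}(s),Q_{t+1}(s,\cdot)\rangle$. This is alignment when $k$ divides $t+1$, and an equality otherwise. Hence $D_t=\max_{s,a}(Q_t-Q_{t+1})^+(s,a)$ satisfies $D_{t+1}\le\gamma D_t$.

The sequence $Q_t+\sum_{j<t}D_j$ is nondecreasing and bounded, so $Q_t$ has a limit $Q_\infty$. By (R2), $\langle\pi_n(s),Q_\infty(s,\cdot)\rangle\to\max_aQ_\infty(s,a)$. As $\mathcal I_2$ is non-detrimental, $V_{kn}(s)$ has the same limit. Thus $Q_\infty$ solves the Bellman optimality equation and equals $Q^*$. Now apply (4). ∎

### A.2 No-regret pairs converge on average for $k=1$

Let $a^*(s)$ be an optimal action, $P^*$ the resulting transition matrix, and $g_n=V^*-V_n$. Each $q_n$ is at most the $n$-th iterate of value iteration from $q_0$, so $g_n\ge-C\gamma^n$. For $n\ge1$,
$$q_n(s,a^*(s))-V_n(s)=g_n(s)-\gamma(P^*g_{n-1})(s).$$
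Summing and using no regret gives $(I-\gamma P^*)\sum_{n\le T}g_n\le o(T)\mathbf 1$. The inverse of $I-\gamma P^*$ is nonnegative, so $\sum_{n\le T}\|g_n\|_\infty=o(T)$.

It follows that $\|q_n-Q^*\|_\infty\to0$ on average, and that $\mu_n(a|s)\to0$ on average for each suboptimal $a$. Definition 3 gives $\pi_n(a|s)\le(\Lambda\mu_n(a|s))^{1/\Lambda}$. Jensen's inequality and (4) finish the proof. ∎

### A.3 From loops at one state to cycles in an MDP

Let $p\ge2$ be a multiple of $k$. A *loop* is a sequence $(u_t,\pi_t,\mu_t)_{t\in\mathbb Z_p}$ together with a residue class modulo $k$ of *update times*. At an update time, $\pi_t=\mathcal I_1(\pi_{t-1},u_t)$ and $\mu_t=\mathcal I_2(\pi_t,u_t)$. At other times both policies are unchanged.

The loop's advantages are $A_t=u_t-\langle\mu_t,u_t\rangle\mathbf 1$, and we write $A(a)=(A_t(a))_t\in\mathbb R^p$. The input $u_t=0$ is *idle*: it leaves $\pi$ unchanged and gives $A_t=0$. To *steer* to $\pi'$ is to use the input $U(\pi_{t-1},\pi')$.

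Let $\mathcal H=\{F\in\mathbb R^p:\sum_tF_t=0\}$. A loop *opposes* $F$ if $\sum_tF_tA_t(a)<0$ for every action $a$.

A *network* has finitely many nodes $i$. Each node consists of finitely many units $g$, with nonnegative weights $\omega_g$ summing to one. Each unit has its own two policies, updated from $Q_t(g,\cdot)$ at multiples of $k$, and outputs $V_t(g)=\langle\mu_t(g),Q_t(g,\cdot)\rangle$. The units are coupled by
$$Y_i(t)=\sum_{g\in i}\omega_gV_t(g),\qquad Q_t(g,a)=r_{ga}+\sum_j\sum_{\ell=1}^pW^{ga}_{j\ell}\,Y_j(t-\ell),\tag{5}$$
where $r_{ga}\in\mathbb R$, $W\ge0$ and $\sum_{j,\ell}W^{ga}_{j\ell}<1$.

**Lemma 1.** *For $\gamma$ close enough to one, a network is realized by (1) on an MDP with rewards in $[0,1]$, up to a constant added to all values. The units are states, and at all other states the actions are identical.*

*Proof.* Add delay states $(j,\ell)$ for $1\le\ell<p$, and two absorbing states with rewards $\pm1/2$. All other rewards are zero. A transition to $(j,0)$ means a transition to a unit of node $j$, drawn with the weights $\omega_g$.

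Every action at $(j,\ell)$ leads to $(j,\ell-1)$. With the matching initialization, $V_t(j,\ell)=\gamma^\ell Y_j(t-\ell)$, and the absorbing states have the constant values $\pm\frac1{2(1-\gamma)}$.

Action $a$ at unit $g$ leads to $(j,\ell-1)$ with probability $\gamma^{-\ell}W^{ga}_{j\ell}$. As $\gamma\to1$, the remaining probability stays bounded away from zero while the absorbing values diverge. We can therefore split it between the absorbing states so that they contribute exactly $r_{ga}$.

Finally, add $1/2$ to all rewards and $\frac1{2(1-\gamma)}$ to $q_0$. This changes no policy. ∎

**Lemma 2.** *Suppose that every nonzero $F\in\mathcal H$ is opposed by a loop from a family $\mathcal L$. Then there are finitely many $x_i\in\mathcal H$, loops in $\mathcal L$ with advantages $A^i$, and $\delta_0>0$ such that, for all $i$, $a$ and $\|v\|_2\le\delta_0$,*
$$x_i+A^i(a)+v=r\mathbf 1+\sum_j\alpha_jx_j\quad\text{for some }r\in\mathbb R,\ \alpha\ge0,\ \sum_j\alpha_j<1.\tag{6}$$
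*The $x_i$ can be chosen with nonzero Fourier coefficients at all nonzero frequencies. Moreover, the pair cycles.*

*Proof.* Opposing $F$ is an open condition on $F$. By compactness there are $c,C>0$ such that every unit vector $F\in\mathcal H$ has a loop with $\langle F,A(a)\rangle\le-c$ and $\|A(a)\|_2\le C$ for all $a$.

Let $R>C^2/c$. The projection of $RF+A(a)$ onto $\mathcal H$ has norm at most $R'=(R^2-2Rc+C^2)^{1/2}<R$. Fix $R''\in(R',R)$. Choose finitely many $x_i$ on the sphere of radius $R$ in $\mathcal H$ whose convex hull contains the ball of radius $R''$. We may take them from the dense set of points with the Fourier property. Give $x_i$ the loop of $x_i/R$. Then (6) holds with $\delta_0=(R''-R')/2$.

For the cycle, use one unit per node. Let $\sigma_i$ be an update time of loop $i$, and set $Y_i(t)=x_i(t+\sigma_i)$. For each $(i,a)$, take (6) with $v=0$ and put weight $\alpha_j$ on the lag $\ell\equiv\sigma_j-\sigma_i\pmod p$. Then (5) gives
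$$Q_t(i,\cdot)=Y_i(t)\mathbf 1+A^i_{t+\sigma_i}.$$
This differs from the loop's input by a multiple of $\mathbf 1$. So unit $i$, started on its loop, follows it and outputs $Y_i(t)$. Lemma 1 gives a periodic orbit on which $Q_t$ does not converge.

If all actions were optimal at all states, every $\mathcal T^\mu$ would be a contraction with fixed point $Q^*$. Then $Q_t$ and $V_t$ would converge, although $Y_i$ is nonconstant. Hence some unit has a suboptimal action, and every full-support policy is suboptimal. ∎

### A.4 Pairs that are not aligned cycle for $k\ge2$

Take $p=4k$. The update times cut $\mathbb Z_p$ into four blocks, each starting with an update. Let
$$G(\pi,u,u')=E(\mathcal I_1(\pi,u'),u')-\langle\mathcal I_2(\pi,u),u'\rangle .$$
Misalignment gives a triple with $G<0$. The triple $(\pi,-e_1,e_1)$ has $G>0$, by (R1) and because $\mathcal I_2$ is non-detrimental.

Given a triple, we build a loop on any three blocks in cyclic order. The first update uses input $u$ and arrives at $\pi$, from a predecessor provided by (R4). The second uses input $u'$. The third steers to that predecessor. All other inputs are idle unless specified below. Inputs at non-update times affect no policy and can be chosen freely. Fix a nonzero $F\in\mathcal H$.

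*Case 1: for some choice of update times, $F$ is nonzero at two non-update times in different blocks.* Order these two blocks so that a third block follows them, and use a triple with $G\ne0$. Their evaluated policies $\mu,\mu'$ then differ. The advantages at the two times range freely over the hyperplanes $\mu^\perp$ and $\mu'^\perp$, whose sum is $\mathbb R^m$. So we can arrange $\sum_tF_tA_t=-\mathbf 1$.

Case 1 applies if two points of the support of $F$ are congruent modulo $k$. It also applies if three support points are pairwise incongruent: make the one opposite the longest of the three arcs an update time. Only one case remains.

*Case 2: the support is $\{t,t'\}$, with $t\not\equiv t'\pmod k$.* Name the points so that $t'$ follows $t$ by less than $2k$, and make $t'$ an update time. Use the block of $t$, the block of $t'$ and the next block. Give the input $u'$ at time $t$ as well. Since $F_{t'}=-F_t$, the weighted sum of advantages is $F_t\,G(\pi,u,u')\mathbf 1$. Choose the triple that makes it negative.

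Lemma 2 now applies. ∎

### A.5 Pairs with neither property cycle for $k=1$

Let $\mathcal I_2$ be a trust-region operator, so that $E(\pi,\cdot)$ is positively homogeneous. A *closed walk* is a finite sequence of actor steps that returns to its starting policy. By inserting idle steps, a closed walk with $n$ steps can be placed on any $n$ times of $\mathbb Z_p$, in cyclic order.

**Lemma 3.** *If the pair is not no-regret, some closed walk has $\sum_tA_t(a)>0$ for some action $a$.*

*Proof.* Suppose there is no such walk. Fix $\nu\in\Delta^\circ$, and let $K=\nu/\Lambda+(1-1/\Lambda)\Delta$, a compact convex subset of $\Delta^\circ$. Consider any walk $\pi_0,\dots,\pi_T$.

By Brouwer's theorem, $\pi'\mapsto\operatorname{proj}_K(\pi'-U(\pi_T,\pi'))$ has a fixed point $\pi'\in K$. This point minimizes $\langle\cdot,u\rangle$ over $K$, where $u=U(\pi_T,\pi')$. Normalize $\min_au(a)=0$. Then
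$$E(\pi',u)\le\Lambda\langle\pi',u\rangle=\langle\nu,u\rangle .$$
So the step from $\pi_T$ to $\pi'$ has $\langle\nu,A\rangle\ge0$. The step from $\pi'$ to $\pi_0$ has advantages bounded by a constant $C(\nu,\pi_0)$, because $U$ is continuous and $K$ is compact.

These two steps close the walk, so $\sum_{t\le T}\langle\nu,A_t\rangle\le C(\nu,\pi_0)$. For bounded inputs, divide by $T$, let $T\to\infty$ and then let $\nu\to e_a$. This shows that the pair has no regret. ∎

**Lemma 4.** *Suppose the pair is neither aligned nor no-regret. Let $\mathsf R$ be a closed walk from the uniform policy, possibly empty. For all large $p$, every nonzero $F\in\mathcal H$ is opposed by a loop that contains the steps of $\mathsf R$ in order, separated only by idle steps.*

*Proof.* All constants below are independent of $p$ and $F$. Let $f_+=\max_tF_t$ and $f_-=\max_t(-F_t)$.

*Case 1: many similar positive entries.* From the uniform policy, take a step with a nonconstant input and then steer back. We have $A_t\le u_t-\langle\pi_t,u_t\rangle\mathbf 1$. The coordinates of this upper bound have negative sum at the first step, by (R1), and zero sum at the second.

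Concatenate all relabelings of this walk, using (R3). The total advantage of the result is negative in every coordinate. The same holds for $\mathsf R$ followed by enough copies of it. Let $L_1$ be the length of this last walk. Its total stays negative under any weights in $[1,1+\delta_1]$, for some $\delta_1>0$. We are therefore done if $L_1$ entries of $F$ lie in an interval $[f,(1+\delta_1)f]$ with $f>0$.

Otherwise, summing over geometric intervals gives
$$\sum_tF_t^-=\sum_tF_t^+\le C_1f_+,\qquad C_1=L_1(1+\delta_1)/\delta_1.\tag{7}$$

*Case 2: many similar negative entries.* Lemma 3 gives a closed walk of length $n$ whose average advantage $g\in\mathbb R^m$ has $g(a^*)>0$ for some $a^*$. Put $\kappa=2\|g\|_\infty+2$. Choose $\bar\pi\in\Delta^\circ$ with $\bar\pi(a^*)\ge1/2$ and $\kappa(1-\bar\pi(a^*))\le g(a^*)/2$.

Let $L_2=Jn+|\mathsf R|+3$, and suppose that $L_2$ entries of $F$ lie in $[-(1+\delta_2)f,-f]$ with $f>0$. We fix $J$ and $\delta_2$ below. Scale $F$ so that $L_2f=1$. By (7), $f_+\ge1/C_1$.

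At a time with $F_t=f_+$, apply the input $(\kappa/f_+)e_{a^*}$ to $\bar\pi$. This contributes $\kappa(e_{a^*}-y\mathbf 1)$ to $\sum_tF_tA_t$, where $y\in[\bar\pi(a^*),1]$. The input is bounded, so the resulting policy lies in a fixed compact subset of $\Delta^\circ$.

On the $L_2$ negative entries, steer to the uniform policy, perform $\mathsf R$, steer to the start of the walk from Lemma 3, repeat that walk $J$ times, and steer to $\bar\pi$. In total,
$$\sum_tF_tA_t=\kappa(e_{a^*}-y\mathbf 1)-g+O(1/J+\delta_2).$$
The main term is at most $-g(a^*)/2$ at $a^*$ and at most $-1$ elsewhere. Fix $J$ large and $\delta_2$ small, so that the loop opposes $F$.

*Case 3: neither case applies.* As in (7), $\sum_tF_t^-\le C_2f_-$ for a constant $C_2$. Scale $F$ so that $f_+=1$. Then $\lambda=f_-$ lies in $[1/C_2,C_1]$. For each $\delta>0$, the number of entries with $|F_t|>\delta$ is bounded independently of $p$.

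Fix one entry equal to $1$ and one equal to $-\lambda$. For large $p$, one of the two arcs between them contains $|\mathsf R|+2$ entries with $|F_t|\le\delta$. After this arc, the two fixed entries occur in one of two orders.

- *Order $(1,-\lambda)$.* Take $(\pi,u)$ violating (3). Arrive at $\pi$ with input $\lambda u$, which (R4) allows, and then apply $u$. These steps contribute $\lambda\big(E(\mathcal I_1(\pi,u),u)-E(\pi,u)\big)\mathbf 1<0$.
- *Order $(-\lambda,1)$.* Take $(\pi,u)$ with $E(\mathcal I_1(\pi,u),u)>E(\pi,u)$. Such a pair exists, because $E(\pi,e_1)<1$ when $\pi(1)<1/\Lambda$, while repeating the input $e_1$ drives $E$ to $1$ by (R2). Arrive at $\pi$ with input $u/\lambda$, and then apply $u$. These steps contribute $\big(E(\pi,u)-E(\mathcal I_1(\pi,u),u)\big)\mathbf 1<0$.

Close the walk on the small entries: steer to the uniform policy, perform $\mathsf R$, and steer to the starting policy. The walk built for one $\lambda$ also works for all nearby $\lambda$ and all small enough $\delta$. By compactness of $[1/C_2,C_1]$, a single $\delta$ works for all $\lambda$. We choose $p$ after this $\delta$. ∎

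Lemmas 2 and 4 complete the proof of Theorem 1.

### A.6 The two gradient actors are regular

Identify $\pi\in\Delta^\circ$ with its logits $\theta$, normalized to sum to zero. Continuity and (R3) are clear for both operators.

The operator $\mathcal I_{npg}$ translates $\theta$ by $\eta u$, up to a constant. This gives (R4). It also gives (R2), since the logit of a strictly worse action falls behind linearly. Exponential tilting strictly raises the mean of a nonconstant $u$, which is (R1).

For $\mathcal I_{pg}$ the update is $\theta'=\theta+\eta x$, where $x(a)=\pi(a)(u(a)-\langle\pi,u\rangle)$ and $\sum_ax(a)=0$.

*(R1).* The gain $\langle\pi'-\pi,u\rangle$ is a positive multiple of $\sum_ax(a)(e^{\eta x(a)}-1)$, which is positive unless $x=0$.

*(R4).* Take $U(\pi,\pi')(a)=(\theta'(a)-\theta(a))/(\eta\pi(a))$. For fixed $u$, the update is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem.

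*(R2).* Let $u_n\to u$, let $a^*$ maximize $u$, and put $f_n=\langle\pi_n,u\rangle$. We may assume that $u$ is nonconstant. Suppose first that $\limsup f_n<u(a^*)$. Then, for some $c,C>0$ and all large $n$,
$$\theta_{n+1}(a^*)-\theta_n(a^*)\ge c\,\pi_n(a^*),\qquad|\theta_{n+1}(a)-\theta_n(a)|\le C\pi_n(a)\quad\text{for all }a.$$
The steps are bounded, and $e^{-\theta_n(a)}\pi_n(a)$ does not depend on $a$. Hence
$$\big|e^{-\theta_{n+1}(a)}-e^{-\theta_n(a)}\big|\le C'\big(e^{-\theta_n(a^*)}-e^{-\theta_{n+1}(a^*)}\big).$$
The right side telescopes, so all logits are bounded below. As they sum to zero, they are bounded. But then $\theta_n(a^*)$ grows linearly, a contradiction. Thus $\limsup f_n=u(a^*)$.

The update extends continuously to $\Delta$. There it never lowers $\langle\pi,u\rangle$, and it raises it unless $u$ is constant on the support of $\pi$. For small $\delta$, the increase is therefore uniformly positive on the compact band $\delta\le u(a^*)-\langle\pi,u\rangle\le2\delta$.

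For large $n$, the step with input $u_n$ still increases $f$ on this band, and elsewhere it decreases $f$ by at most $\delta$. So once $f_n\ge u(a^*)-2\delta$ at a late time, this remains true. Hence $f_n\to u(a^*)$. ∎

### A.7 Proof of Theorem 2

**The easy aligned cases.** The greedy critic is aligned with every actor. The case $N=1$ is (R1). An $\mathcal I_{npg}$ step increases the law of $u(a)$, $a\sim\pi$, in the stochastic order. So does every greedification step when $m=2$. Expectiles and expected maxima are monotone in this order, so (3) holds in these cases.

From now on $\mathcal I_1=\mathcal I_{pg}$, $m\ge3$, $\pi'=\mathcal I_{pg}(\pi,u)$, and $x$ is as in A.6.

**The expectile threshold.** Let $\tau<1$ and $\Lambda=\tau/(1-\tau)$. Shift a nonconstant $u$ so that $E(\pi,u)=0$. Let $S_+$ and $S_-$ be the nonempty sets on which $u$ is positive and negative. Put $y(a)=\Lambda\pi(a)u(a)$ on $S_+$ and $y(a)=\pi(a)u(a)$ elsewhere.

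By (2), $\sum_ay(a)=0$. With $Y=\sum_{S_+}y(a)$ we get $\langle\pi,u\rangle=-(1-1/\Lambda)Y$, and so
$$x(a)=\Big(1-\frac1\Lambda\Big)Y\pi(a)+\begin{cases}y(a)/\Lambda&a\in S_+,\\y(a)&a\in S_-.\end{cases}$$
Again by (2), $E(\pi',u)\ge0$ if and only if
$$\sum_{S_+}y(a)e^{\eta x(a)}\ge\sum_{S_-}|y(a)|e^{\eta x(a)}.\tag{8}$$

If $|S_-|=1$, then $x$ is negative on $S_-$ and positive on $S_+$, so (8) holds. Otherwise $|S_+|\le m-2$. By Jensen's inequality and Cauchy–Schwarz, the left side of (8) is at least
$$Y\exp\Big(\frac{\eta}{\Lambda Y}\sum_{S_+}y(a)^2\Big)\ge Y\exp\Big(\frac{\eta Y}{\Lambda(m-2)}\Big).$$
The right side is at most $Y\exp(\eta Y(\Lambda-1)/\Lambda)$. So the pair is aligned when $\Lambda-1\le1/(m-2)$, that is, when $\tau\le(m-1)/(2m-3)$.

Conversely, suppose $\Lambda-1>1/(m-2)$. Take $\pi\in\Delta^\circ$ with $\pi(1)=1-\delta$, and define $u$ through
$$y=Y\Big(-\delta,\ -(1-\delta),\ \tfrac1{m-2},\dots,\tfrac1{m-2}\Big).$$
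As $\delta\to0$, we have $x(1)/Y\to(\Lambda-1)/\Lambda$, while $x(a)/Y\to1/(\Lambda(m-2))$ on $S_+$. Fix $\delta$ so small that the first ratio exceeds the others. Then (8) fails for large $Y$.

**Best-of-N is not aligned for $N\ge2$.** Take $u=(1,0,-3,\dots,-3)$, and give probability $\delta$ to every action except the second. For small $\delta$,
$$E(\pi,u)=1-(1-\delta)^N-3((m-2)\delta)^N>0 .$$
Also $x(1)\sim\delta$ and $x(2)\sim(3m-7)\delta$, and the other coordinates are negative. So $x(2)$ is strictly largest. As $Y\to\infty$, $\mathcal I_{pg}(\pi,Yu)\to e_2$, and hence $E(\mathcal I_{pg}(\pi,Yu),u)\to0$. By homogeneity, (3) fails for the input $Yu$.

**The softmax gradient has linear regret with every trust-region critic.** Consider the logits
$$\theta=\alpha(2,-1,-1,0,\dots,0)+\beta(0,1,-1,0,\dots,0),$$
for which $1/\pi(1)=1+2e^{-3\alpha}\cosh\beta+(m-3)e^{-2\alpha}$. Steer in small steps around the rectangle $(\alpha,\beta)=(0,0),(0,B),(1,B),(1,0)$.

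With the map $U$ of A.6, $\eta u_t(1)=(\theta_t(1)-\theta_{t-1}(1))/\pi_{t-1}(1)$. For small steps, Definition 3 gives $\eta E(\pi_t,u_t)\le2\Lambda\|\theta_t-\theta_{t-1}\|_1$. As the steps shrink,
$$\eta\sum_tA_t(1)\ge\oint\frac{d\theta(1)}{\pi(1)}-2\Lambda(4B+8)-o(1).$$
The integral equals $\frac43(1-e^{-3})(\cosh B-1)$, so the right side is positive for large $B$. Repeating this closed walk gives linear regret.

All claims now follow from Theorem 1. ∎

### A.8 Proof of Theorem 3

For both critics, $E$ is 1-Lipschitz in $u$ for the sup norm and locally Lipschitz in $\pi$. The values $E(\pi,e_1)$ and $E(\pi,-e_1)$ depend only on $\sigma=\pi(1)$. For the expectile they are $\frac{\Lambda\sigma}{\Lambda\sigma+1-\sigma}$ and $\frac{-\sigma}{\sigma+\Lambda(1-\sigma)}$. For Best-of-N they are $1-(1-\sigma)^N$ and $-\sigma^N$. All four are smooth on $[0,1]$, with nonzero derivative on $(0,1)$.

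**Step 1: A walk that erases actor errors.** Consider policies with $\pi(1)=\sigma(z)=1/(1+e^{-z})$ and equal probabilities on the other actions. The input $ce_1$ preserves this family and maps $z$ to
$$z'=z+c\,h(z),\qquad h=\eta\tfrac m{m-1}\sigma(1-\sigma).$$

In logit space the Jacobian of a step is $I+\eta(\operatorname{diag}x-x\pi^\top-\pi x^\top)$. Here it preserves both the direction of the family and the complementary space of sum-zero vectors with first coordinate zero. It acts on them by the scalars
$$\lambda=1+(z'-z)(1-2\sigma(z))\qquad\text{and}\qquad1-(z'-z)/m,\tag{9}$$
respectively. We call $\lambda$ the *multiplier* of the step.

The uniform policy has $z^u=-\log(m-1)$. Put $z^-=z^u-m/(m-2)$, and let $\mathsf R$ be the walk
$$z^u\to z^-\to z^-+m\to z^u .$$
The first scalar in (9) vanishes at the first step, and the second vanishes at the second step. So $\mathsf R$ has zero Jacobian. Idle steps have Jacobian $I$.

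Apply Lemmas 4 and 2 with this $\mathsf R$ and a large $p\ge8$. We obtain signals $x_i$ and loops $A^i$. The Jacobian of the actor over one period of any of these loops has spectral radius zero.

**Step 2: A barely stable loop.** For large $Z$ and small $\delta>0$, consider the five-step walk
$$z^u\to z^-+\delta\to z^-+\delta+m\to0\to Z\to z^u .$$
Its second step annihilates the complementary space. By (9), its multipliers satisfy
$$\lambda^{(1)}=\delta\tfrac{m-2}m,\qquad\lambda^{(2)},\lambda^{(3)}\ge1,\qquad\lambda^{(4)}=1,\qquad\lambda^{(5)}=1+(Z-z^u)\tanh(Z/2).$$
Their product $\rho$ first reaches $1$ at some $\delta=\delta_Z$, and $\delta_Z\to0$ as $Z\to\infty$. For $0<\delta<\delta_Z$ we have $0<\rho<1$.

A *placement* puts the five steps at times $j,j+1,j+2,j',p$, where $j\ge1$ and $j+3\le j'\le p-1$. Let $c_te_1$, $z_t$ and $\lambda_t$ be the input, position and multiplier at time $t=1,\dots,p$. Define
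$$\zeta_t=\prod_{s\le t}\lambda_s,\qquad\varphi_t=\frac{h(z_{t-1})}{\zeta_t},\qquad d_t=\zeta_t\,\partial_zE(\pi(z),c_te_1)\big|_{z=z_t}.$$

Perturb $c$ by a periodic signal $\hat c$. The linearized recursion $\hat z_t=\lambda_t\hat z_{t-1}+h(z_{t-1})\hat c_t$ has the periodic solution
$$\hat z_t=\zeta_t\Big(\frac{\rho\,\langle\varphi,\hat c\rangle}{1-\rho}+\sum_{s\le t}\varphi_s\hat c_s\Big).$$
To first order, this change of policy changes the output signal by
$$\frac{\langle\varphi,\hat c\rangle}{1-\rho}\,d+O(\|\hat c\|),\tag{10}$$
where, for fixed $Z$, the implied constant stays bounded as $\delta\uparrow\delta_Z$.

**Step 3: These loops can sense and correct every error.** Take $\delta=\delta_Z$, and let $*$ denote cyclic convolution. We claim that, for large $Z$:

- (a) for every placement, all Fourier coefficients of $d$ are nonzero;
- (b) the functionals $b\mapsto\langle\varphi,b*c\rangle$, over all placements, span the dual of $\mathcal H$.

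The last input $|c_p|=(Z-z^u)/h(Z)$ has order $Ze^Z$, and the other inputs are $O(Z)$. Also $0<\zeta_t\le\zeta_p=1$. So $|d_p|>\sum_{t\ne p}|d_t|$ for large $Z$, which proves (a).

For (b), let $Z\to\infty$. Then $c/c_p$ tends to the identity for convolution. The vector $\lambda^{(1)}\varphi$ tends to a vector that is positive on $[j,j']$ and zero elsewhere. Its entries on $[j,j']$ do not depend on $j'$.

With $j=1$, differences of these limits for consecutive $j'$ give the coordinates $b_5,\dots,b_{p-1}$. The placements with $j=4,3,2,1$ then give $b_4,b_3,b_2,b_1$ in turn. These coordinates determine $b\in\mathcal H$. Spanning is an open condition, so (b) holds for large $Z$. Fix such a $Z$.

Now fix $i$. By the Fourier property of $x_i$, each $w\in\mathbb R^p$ is uniquely $b*x_i+\bar w\mathbf 1$, with $b\in\mathcal H$ and $\bar w$ the mean of $w$. A *regulator* consists of a placement, a cyclic shift of time and a number $\kappa$. With $c,\varphi,d$ shifted accordingly, its *gain* is the linear map
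$$w\mapsto\langle\varphi,\ b*c+\kappa\bar w\mathbf 1\rangle\,d .$$

Shifting time shifts $d$ and leaves the scalar factor unchanged. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. By (a), the projections of the shifts of $d$ span $\mathcal H$. They also sum to zero, so their nonnegative combinations fill $\mathcal H$. Together with (b), this gives a nonnegative combination $B$ of gains with $\kappa=0$ such that $\Pi B=-\Pi$ and $B\mathbf 1=0$.

Add to $B$ the gains of all shifts of one placement with a common $\kappa\neq0$. Their sum has range $\mathbb R\mathbf 1$. Since $\sum_td_t\ne0$ and $\varphi>0$, we can choose the sign of $\kappa$ so that this sum maps $\mathbf 1$ to a negative multiple of $\mathbf 1$. The total is block triangular with negative eigenvalues. After scaling, it is a convex combination $B_i$ of finitely many gains.

**Step 4: The network.** Node $i$ has one main unit of weight $1-\omega$. It also has one unit per regulator, with total weight $\omega$ divided as in $B_i$. We use the dynamics
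$$X_i(t)=X_i(t-p)+\epsilon\sum_{g\in i}\omega_gE(\pi_t(g),u_t(g)),\qquad u_t(g,a)=r_{ga}+\sum_{j}\sum_{\ell=1}^pL^{ga}_{j\ell}X_j(t-\ell).\tag{11}$$
Call the coefficients *admissible* if $L^{ga}_{j\ell}\ge0$ for $(j,\ell)\ne(i,p)$ and $\sum_{j,\ell}L^{ga}_{j\ell}<0$. For admissible coefficients and small $\epsilon$, (11) is a network (5), with $Y=X/\epsilon$ and $Q_t(g,\cdot)=Y_i(t-p)\mathbf 1+u_t(g)$.

*Regulator units.* Let $\bar c$ be the mean of $c$. Let $\Gamma$ be the circulant filter with $\Gamma x_i=c-\bar c\mathbf 1$ and $\Gamma\mathbf 1=\kappa\mathbf 1$, written with lags $1,\dots,p$. Let $D$ be the filter with coefficient $C_D$ at lags $1,\dots,p-1$ and $-2pC_D$ at lag $p$. Action $1$ receives $\bar c+(\Gamma+D)X_i$, and the other actions receive $DX_i$.

One large $C_D$ makes these coefficients admissible for all $\delta$ near $\delta_Z$. The actor ignores the common signal $DX_i$. When $X_i=x_i$, it therefore follows its five-step loop. A periodic deviation $w$ of $X_i$ perturbs its input by $\hat c=b*c+\kappa\bar w\mathbf 1$.

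*Main units.* Let $v_i$ be the output that the main unit needs in order to make the sum in (11) vanish when $X=x$. The regulators' outputs are bounded for $\delta$ near $\delta_Z$. We can therefore fix $\omega>0$ so small that $\|v_i\|_2\le\delta_0$ for all such $\delta$.

By (6), $A^i(a)+v_i=r\mathbf 1+\sum_j\alpha_jx_j-x_i$. Use these coefficients at lag $p$. They are admissible, and their absolute values sum to at most $2$. When $X=x$, the main unit follows loop $i$ and outputs $v_i$.

Thus $X=x$, with every actor on its loop, is a periodic orbit of (11). Lemma 1 realizes it in an MDP with rewards in $[0,1]$. As in Lemma 2, some unit has a suboptimal action, so all policies on the orbit are suboptimal.

**Step 5: Stability.** It remains to choose $\delta<\delta_Z$, and then $\epsilon$. Below, constants denoted by $C$ or $O(\cdot)$ may depend on $\delta$ but not on $\epsilon$.

At the end of a period, let $w$ collect the deviations of the last $p$ values of all $X_i$. Let $\xi$ collect the deviations of the units' logits. Primes denote the same quantities one period later. We work in the neighborhood $\|w\|+\|\xi\|\le\epsilon$.

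The sum in (11) vanishes on the orbit. During the next period, therefore, $X(t)-X(t-p)=O(\epsilon(\|w\|+\|\xi\|))$. Up to this error, the inputs are those generated by the periodic signal $x+w$. Since the actor update is smooth,
$$\xi'=S\xi+Gw+O(\epsilon(\|w\|+\|\xi\|))$$
for matrices $S,G$ independent of $\epsilon$. By Steps 1 and 2, $S$ has spectral radius $\rho<1$. Put $\chi=\xi-(I-S)^{-1}Gw$. This is the deviation of the logits from their periodic linear response to $w$.

Split the change of each output $E(\pi_t,u_t)$ into the effect of $u_t$ and the effect of $\pi_t$. The direct effects of the inputs, and the periodic responses of the main units, are bounded by $C_0\|w\|$ with $C_0$ independent of $\delta$. The periodic responses of the regulators are given by (10). Put $B=\operatorname{diag}(B_i)$ and $K=\omega/(1-\rho)$. After enlarging $C_0$,
$$\|w'-w-\epsilon KBw\|\le\epsilon\Big[\big(C_0+o(K)+C\epsilon\big)\|w\|+C\|\chi\|\Big].$$
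Here $o(K)$ refers to $\delta\uparrow\delta_Z$, along which $K\to\infty$. It accounts for the continuous dependence of the gains on $\delta$. We also have $\chi'=S\chi+O(\epsilon(\|w\|+\|\chi\|))$.

As $B$ has negative eigenvalues, there are a norm and $\beta>0$ with $\|w+hBw\|\le(1-\beta h)\|w\|$ for small $h>0$. Use this norm for $w$, and fix $\delta$ so that $C_0+o(K)\le\beta K/4$. Then choose a norm for $\chi$ in which $S$ has norm $\rho'<1$. For small $\epsilon$,
$$\|w'\|\le(1-\epsilon\beta K/2)\|w\|+C\epsilon\|\chi\|,\qquad\|\chi'\|\le\rho'\|\chi\|+C\epsilon(\|w\|+\|\chi\|).$$
Consequently, for small $\epsilon$, the quantity $\|w\|+\frac{\beta K}{4C}\|\chi\|$ shrinks by the factor $1-\epsilon\beta K/4$ in each period. The orbit is exponentially stable.

In the MDP, the delay states store past values of $X$. Errors at the absorbing states decay like $\gamma^n$ on their own and enter (11) additively. They therefore preserve exponential stability. This proves part 1.

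**Step 6: Standard initialization and nearby MDPs.** Let $(\pi_n,V_n)$ be the orbit just constructed, and fix $\gamma'\in(\gamma,1)$. Define new rewards $r'(s,\cdot)$ as $U(\text{uniform},\pi_1(s))$ plus the constant for which $E(\pi_1(s),r'(s,\cdot))=V_1(s)$.

The new MDP has discount $\gamma'$. From $(s,a)$ it follows $P$ with probability $\gamma/\gamma'$. Otherwise it enters a new state that pays $(r(s,a)-r'(s,a))/(\gamma'-\gamma)$ once and then leads to an absorbing state with reward zero.

From $q_0=0$ and the uniform policy, the first iteration gives $q_1=r'$, and hence exactly $\pi_1$ and $V_1$ on the old states. Every later backup at these states equals $r+\gamma PV_n$. So the run joins the orbit. The orbit remains exponentially stable, and $Q^*$ is unchanged on the old states.

Finally, perturb the rewards and transitions slightly. Take as state variables the values $V_n$ and the units' policies. At every other state, $V_n$ is an average of nearly equal action values, whatever the policy there. So the perturbed iteration is the original locally Lipschitz iteration plus a uniformly small error per step.

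By exponential stability, some fixed number of periods maps a small ball around the orbit's initial point into the concentric ball of half the radius. For small perturbations, the run enters this ball and returns to it after each such stretch. It therefore stays near the orbit forever.

The suboptimal action remains suboptimal, because $Q^*$ is continuous in $(r,P)$, and its probability stays bounded away from zero. Hence $\liminf_n\|V^{\pi_n}-V^*\|_\infty>0$, which proves part 2. ∎
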